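\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HV}{\mathcal{HV}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Branching Scalarizations: Hypervolume Guarantees Without\\ Exponential Dependence on the Number of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalarization turns a problem with $k$ objectives into a problem with one. Golovin and Zhang expressed the \emph{hypervolume indicator} of a set as the expected maximum of a random scalarization over that set. Their sample bounds are exponential in $k$, and they asked for a better concentrated scalarization. We construct one from a branching random walk of coordinatewise maxima. For any compact set $Y$, the maxima over $Y$ of $O((\min\{k,\log|Y|\}+\log(2/\epsilon))/\epsilon^2)$ \emph{branching scalarizations} give its hypervolume to \emph{relative} error $\epsilon$ with probability $4/5$. The scalarizations are drawn without looking at $Y$, and each is evaluated in expected polynomial time. In contrast, scalarizations of Chebyshev type need $2^{\Omega(k)}$ maximizations to come within a factor $2^{k/4}$, even when chosen adaptively. A Pareto-monotone variant determines a normalized hypervolume $V$ up to a factor $O(\log^2(2/V))$ from a single maximization. On any frontier with $n$ points, its expected cumulative relative hypervolume regret is at most $32n$, for every $k$. We also obtain a mergeable hypervolume sketch that supports deletions, with size and update time polynomial in $k$.
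\end{abstract}

\section{Introduction}

In multi-objective optimization one maximizes $k$ competing objectives $F(x)=(f_1(x),\dots,f_k(x))$ over a domain $\X$, and the goal is to recover the Pareto frontier. The usual measure of progress is the \emph{hypervolume indicator} $\HV(Y)$, the volume of the region dominated by a set $Y$ of objective vectors \cite{ZT99}. The usual algorithmic tool is a \emph{scalarization} $s:\R^k\to\R$, which lets a single-objective solver work on $s(F(x))$.

Golovin and Zhang \cite{GZ20} connected the two through the identity
\begin{equation}\label{eq:gz}
\HV(Y)=c_k\,\E_\lambda\Big[\max_{y\in Y}\ \min_i\,(y_i/\lambda_i)^k\Big],
\end{equation}
where $\lambda$ is a uniform nonnegative unit vector and $c_k$ depends only on $k$ (see also \cite{DZ19}). The scalarizations in \eqref{eq:gz} are \emph{oblivious}: they are drawn before $Y$ is seen, and they score each point separately. The maximizations can therefore run in parallel, $Y$ can be the implicit set $F(\X)$, and the results for two sets can be merged by taking maxima. The multi-objective algorithm of Google Vizier is built on this identity \cite{Viz24}.

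The weakness of \eqref{eq:gz} is its dependence on $k$. The concentration bound in \cite{GZ20} is additive, and the sample size it prescribes for a fixed relative error is exponential in $k$. Relative error is the relevant notion, since a frontier typically dominates an exponentially small part of its bounding box. Golovin and Zhang close their paper by conjecturing that a better concentrated scalarization with comparable guarantees exists. Later regret bounds treat $k$ as a constant \cite{Zha24}, and recent work still identifies the exponential sample bound as an obstacle when there are many objectives \cite{WPP26}.

Relative error is attainable by other means when $Y$ is an explicit list. The Karp--Luby--Madras estimator \cite{KLM89} runs in polynomial time \cite{BF10}, and it has versions for insertion-only streams \cite{MVC21} and, in linear space, for deletions \cite{BBCW26}. These algorithms test samples from one box against the other boxes, so they are not scalarizations. Min-wise sampling \cite{Coh97}, or equivalently the Gumbel process \cite{MTM14}, does give an oblivious scalarization, but evaluating it means finding the smallest hash value in a $k$-dimensional box. The known hashing methods for boxes take time exponential in $k$ \cite{TW12,PVBM21,BBCW26}. (A polynomial bound is stated in \cite{TW12} and is sometimes quoted, but see \cite[Remark~1]{PVBM21}.) To our knowledge, no oblivious family was known whose size and evaluation time are both polynomial in $k$ and $\log|Y|$.

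\subsection{Our contributions}

We construct such a family. Objectives are normalized to $[0,1]^k$, with the reference point at the origin.

\begin{theorem}[Informal Restatement of Theorem~\ref{thm:main}]
There is an oblivious random family of $O((\min\{k,\log n\}+\log(2/\epsilon))/\epsilon^2)$ scalarizations with the following property. For any compact $Y$ with at most $n\le\infty$ points, their maxima over $Y$ give $\HV(Y)$ up to a factor $1\pm\epsilon$ with probability $4/5$. Each is evaluated at $y$ in expected time polynomial in $k$, $1/\epsilon$ and the bit length of $y$.
\end{theorem}

The construction writes a uniform point of the cube as the coordinatewise maximum of $m$ independent pieces. A box $[0,y]$ of volume $2^{-m}$ contains each piece with probability exactly $1/2$, whatever its shape. We put the pieces on the edges of a binary tree of depth $m$. The leaves then carry $2^m$ uniform points, while the part of the tree inside the box is a critical branching process and can be explored quickly.

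For optimization one also wants every maximizer to be Pareto-optimal. A second scalarization on the same trees has this property.

\begin{theorem}[Informal Restatement of Theorems~\ref{thm:mono} and~\ref{thm:regret}]
There is an oblivious, Pareto-monotone, polynomial-time scalarization $s$ such that, for any compact $Y$ with hypervolume $V>0$, the single number $\max_Y s$ is within a factor $O(\log^2(2/V))$ of $V$ with probability $0.99$. If the frontier has at most $n$ points, then, with evaluation time scaled by $n$, the maximizers of $l$ independent copies of $s$ miss an expected fraction at most $32n/l$ of the hypervolume.
\end{theorem}

Two features of \eqref{eq:gz} have to be given up to get these results: its functional form and its exact unbiasedness.

\begin{theorem}[Informal Restatement of Theorem~\ref{thm:lower}]
Estimating the hypervolume within a factor below $2^{k/4}$ takes $2^{\Omega(k)}$ maximizations of Chebyshev-type scalarizations, for any adaptive choice of weights and reference points. Every random scalarization whose expected maximum equals the hypervolume has relative variance $2^{\Omega(k)}$ on some input.
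\end{theorem}

Like the general reduction in \cite{GZ20}, our results count calls to a single-objective maximizer. They do not bound the cost of such a call on an implicit set, and our scalarizations are not Lipschitz. On an explicit list or a stream, a call is one pass over the points.

Several ingredients are borrowed. Splitting a random vector into a maximum of independent pieces is max-infinite divisibility \cite{BR77}. Searchable random trees appear in source coding \cite{Jel69} and in the Chosen Path similarity search algorithm \cite{CP17}. Our final estimator is a standard one for exponential min-wise sketches \cite{Coh97,Lem21}. Grouping boxes into classes and charging each point to a single class follows \cite{KLM89,BLNRW25}. The truncated second moment in Section~\ref{sec:regret} comes from the study of extremes of branching random walks \cite{Bra78,AR09}.

In summary, the paper provides:
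\begin{itemize}
\item oblivious scalarizations that give the hypervolume to relative error at a cost polynomial in $k$;
\item a mergeable hypervolume sketch with deletions, of size and update time polynomial in $k$;
\item a monotone scalarization whose concentration and regret bounds do not involve $k$;
\item exponential lower bounds for Chebyshev-type scalarizations and for unbiased ones.
\end{itemize}

\section{Preliminaries}

Vectors are compared coordinatewise, and $u\vee u'$ is their coordinatewise maximum. Given a reference point $z$ and an upper bound $b$ on the objectives, we replace $y_i$ by $\max(0,y_i-z_i)/(b_i-z_i)$. This multiplies all hypervolumes by the same constant. From now on $Y\subseteq[0,1]^k$ is nonempty and compact; it may be a finite archive or the whole image $F(\X)$. Its \emph{Pareto frontier} $Y^*$ is the set of its maximal elements. Every point of $Y$ lies below a point of $Y^*$.

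\begin{definition}
The \textbf{dominated region} of $Y$ is $D(Y)=\bigcup_{y\in Y}[0,y]$, and the \textbf{hypervolume indicator} is $\HV(Y)=\vol D(Y)$. When $Y$ is fixed we write $D$ and $V$ for these.
\end{definition}

Let $v(y)=\prod_i y_i$, so that $v(y)\le V$ for $y\in Y$. If $v(y)>0$, the \emph{level} of $y$ is the integer $m(y)\ge1$ with
\[
2^{-m(y)}<v(y)\le 2^{1-m(y)}.
\]
The level is at most one more than the total number of binary digits of $y$.

\subsection{Scalarization with Random Point Sets}

Suppose that each index $a$ of a countable set has a point $u_a\in[0,1]^k$, a weight $w_a$, and an independent exponential \emph{clock} $\tau_a$ of rate $w_a$. If a set $S$ of indices has total weight $0<w(S)<\infty$, then almost surely it has a unique smallest clock. This clock is exponential with rate $w(S)$, and it belongs to $S'\subseteq S$ with probability $w(S')/w(S)$. Hence the maximum over $Y$ of the scalarization $\max\{1/\tau_a:u_a\le y\}$ measures the total weight of the points in $D$.

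For that weight to approximate $V$ we need at least about $1/V$ uniform points, far too many to scan. The task is to arrange them so that those below a given $y$ are easy to list, while keeping them independent enough to measure $D$.

Running times count operations on real numbers. Each random variable is drawn when it is first needed and then stored, so all evaluations see the same function. Corollary~\ref{cor:stream} uses only finite precision and a short seed.

\section{Branching Scalarization}\label{sec:branching}

\begin{definition}
The \textbf{branching forest} $\T_m$ consists of $N_m$ complete binary trees of depth $m$. Each edge $e$ has a label $\xi_e=(U_{e,1}^m,\dots,U_{e,k}^m)$, where all $U_{e,i}$ are independent and uniform on $(0,1]$. The point $u_a$ of a vertex $a$ is the coordinatewise maximum of the labels between the root and $a$. Every leaf has weight $w_m=1/(N_m2^m)$. Forests of different depths are independent.
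\end{definition}

A label satisfies $\Pr[\xi_e\le y]=v(y)^{1/m}$. So for a vertex $a$ at depth $j$,
\begin{equation}\label{eq:flat}
\Pr[u_a\le y]=v(y)^{j/m}.
\end{equation}
In particular, the point of every leaf is uniform on the cube. For a measurable set $E$, let $\widehat v_m(E)$ be the total weight of the leaves of $\T_m$ whose points lie in $E$. Then $\E\,\widehat v_m(E)=\vol(E)$.

\begin{lemma}[Small Boxes Can Search]\label{lem:search}
If $v(y)\le2^{1-m}$, then the leaves $a$ of $\T_m$ with $u_a\le y$ can be listed in expected time $O(kmN_m)$.
\end{lemma}

\begin{proof}
Explore each tree from the root, following only edges with $\xi_e\le y$. By \eqref{eq:flat}, the expected number of vertices reached at depth $j$ in one tree is $(2^mv(y))^{j/m}\le2$. Each of them causes at most two tests, of cost $O(k)$ each.
\end{proof}

Leaves with common ancestors are strongly correlated. The next lemma shows that on a union of large boxes this costs only a factor of order $m$ in the variance, however many boxes there are.

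\begin{lemma}[Large Boxes Are Measured Accurately]\label{lem:var}
Let $G$ be a nonempty measurable union of boxes $[0,y]$ with $v(y)\ge2^{-m}$, and let $E\subseteq G$ be measurable. Then
\[
\Var\widehat v_m(E)\le\frac{m+2}{2N_m}\vol(E)\vol(G).
\]
\end{lemma}

\begin{proof}
Let $P_r$ be the probability that the maximum of $r$ independent labels lies in $G$. Every $u\in G$ lies in a box $[0,y]\subseteq G$ of volume at least $2^{-m}$. By \eqref{eq:flat}, $j$ further labels all lie in that box with probability at least $2^{-j}$. Therefore
\begin{equation}\label{eq:complete}
\vol(G)=P_m\ge2^{-j}P_{m-j}\qquad(0\le j<m).
\end{equation}
Let $Z$ count the leaves of one tree whose points lie in $E$. Consider leaves $a\ne a'$ whose paths share exactly $j$ edges. The set $G$ is downward closed, so $u_{a'}\in E$ forces the maximum of the last $m-j$ labels of $a'$ to lie in $G$. These labels are independent of $u_a$. By \eqref{eq:complete},
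\[
\Pr[u_a\in E,\ u_{a'}\in E]\le\vol(E)\,2^j\vol(G).
\]
For each $a$ there are $2^{m-j-1}$ such leaves $a'$. Since $2^m\vol(G)\ge1$,
\[
\E Z^2\le2^m\vol(E)\big(1+m2^{m-1}\vol(G)\big)\le4^m\,\frac{m+2}{2}\vol(E)\vol(G).
\]
Finally, $\widehat v_m(E)$ is the average of $N_m$ independent copies of $2^{-m}Z$.
\end{proof}

Both lemmas apply to points of level exactly $m$, so $\T_m$ can measure the region that these points dominate. It remains to avoid counting a point of $D$ at several levels. We charge it to the \emph{deepest} level that covers it. The direction matters: by Lemma~\ref{lem:search}, small boxes can search the forests of larger boxes and cancel the leaves that they contain. It will be enough to search $W$ levels.

\begin{definition}
Fix an integer $W\ge1$. For $v(y)>0$, let $S^+(y)$ be the set of leaves $a$ with $u_a\le y$ in the forests $\T_m$ with $m(y)-W\le m\le m(y)$ and $m\geq1$. Let $S^-(y)$ consist of those with $m<m(y)$. Both sets are empty if $v(y)=0$. Give each leaf of $\T_m$ an independent clock of rate $w_m$. The \textbf{branching scalarizations} are
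\[
s^+(y)=\max_{a\in S^+(y)}1/\tau_a,\qquad s^-(y)=\max_{a\in S^-(y)}1/\tau_a,
\]
where an empty maximum is $0$.
\end{definition}

\begin{algorithm}[tb]
\caption{Hypervolume from Branching Scalarizations}\label{alg:main}
\SetKwInOut{Input}{Input}
\Input{a maximization routine for $Y\subseteq[0,1]^k$, an accuracy $\epsilon\in(0,1]$, a bound $n\ge|Y|$ (possibly $\infty$)}
Set $K=\min\{2n,5^k\}$, $W=\lceil2\log_2(8K/\epsilon)\rceil$, $Q=\lceil1280/\epsilon^2\rceil$ and $l=\lceil30000(W+1)/\epsilon^2\rceil$\;
Fix forests $\T_1,\T_2,\dots$ with $N_m=(m+2)Q$\;
\For{$j=1$ \KwTo $l$}{
\textbf{Sample:} draw fresh clocks on these forests, defining $s_j^+$ and $s_j^-$\;
\textbf{Optimize:} $M_j^+=\max_{y\in Y}s_j^+(y)$ and $M_j^-=\max_{y\in Y}s_j^-(y)$\;
}
\Return{$\widehat V=\#\{j:M_j^+>M_j^-\}\big/\sum_j(1/M_j^+)$, or $0$ if the $M_j^+$ vanish}
\end{algorithm}

To choose $W$ we need to know how far apart the levels covering one point can be. For $u\in D$ with $v(u)>0$, define
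\[
J(u)=\{m(y):y\in Y,\ y\ge u\},\qquad R(u)=\max J(u)-\min J(u).
\]
The set $J(u)$ is nonempty, and its elements are at most $m(u)$. Intuitively, $R(u)$ can be large only if $u$ lies deep inside $D$, and few points do. The proof is in the appendix.

\begin{lemma}[Spread of Levels]\label{lem:spread}
Let $|Y|\le n$ and $K=\min\{2n,5^k\}$. For every integer $r\ge1$,
\[
\vol\{u:R(u)\ge r\}\le K2^{-r/2}V.
\]
\end{lemma}

\begin{theorem}[Hypervolume to Relative Error]\label{thm:main}
For every compact $Y\subseteq[0,1]^k$ with $|Y|\le n\le\infty$, Algorithm~\ref{alg:main} satisfies
\[
\Pr\big[\,|\widehat V-\HV(Y)|\le\epsilon\,\HV(Y)\,\big]\ge4/5.
\]
It uses $O(W/\epsilon^2)$ oblivious scalarizations, where $W=O(\min\{k,\log n\}+\log(2/\epsilon))$. Almost surely all their maxima are attained. Each can be evaluated at a given $y$ in expected time $O(kWm(y)^2/\epsilon^2)$.
\end{theorem}

\begin{proof}
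The evaluation time is Lemma~\ref{lem:search}, summed over at most $W+1$ forests. If $V=0$ the output is $0$, so assume $V>0$.

Let $S^\pm=\bigcup_{y\in Y}S^\pm(y)$, and set $C^+=w(S^+)$ and $C=w(S^+\setminus S^-)$. Let $D_m$ be the region dominated by the points of $Y$ of level $m$. It is $\sigma$-compact, hence measurable. Put
\[
A_m=D_m\cup\dots\cup D_{m+W},\qquad E_m=D_m\setminus(D_{m+1}\cup\dots\cup D_{m+W}).
\]
By the definition of $S^\pm$,
\[
C^+=\sum_{m\ge1}\widehat v_m(A_m),\qquad C=\sum_{m\ge1}\widehat v_m(E_m).
\]

\emph{Expectations.} Fix $u\in D$ with $v(u)>0$. It lies in $E_m$ exactly when $m\in J(u)$ and $J(u)$ misses $(m,m+W]$. This holds for $m=\max J(u)$, and once more for every gap of length at least $W+1$ in $J(u)$. Also, $u\in A_m$ implies $\min J(u)-W\le m\le\max J(u)$. Thus
\[
1\le\sum_m\one_{E_m}(u)\le1+\Big\lfloor\frac{R(u)}{W+1}\Big\rfloor,\qquad\sum_m\one_{A_m}(u)\le R(u)+W+1.
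\]
We have $K\ge1$ and $K2^{-W/2}\le\epsilon/8$. Lemma~\ref{lem:spread} therefore gives
\[
\int_D\Big\lfloor\frac{R}{W+1}\Big\rfloor\le V\sum_{i\ge1}K2^{-iW/2}\le\frac{\epsilon V}{7},\qquad
\int_DR\le WV+V\sum_{r>W}K2^{-r/2}\le(W+1)V.
\]
Consequently
\begin{equation}\label{eq:means}
V\le\E C\le(1+\epsilon/7)V,\qquad\E C^+\le2(W+1)V.
\end{equation}
In particular $C^+$ is almost surely finite, so the maxima are attained.

\emph{Randomness of the forests.} Apply Lemma~\ref{lem:var} to $E_m\subseteq D_m$ for each nonempty $D_m$. The forests are independent, so
\begin{equation}\label{eq:variance}
\Var C\le\frac1{2Q}\sum_m\vol(E_m)\vol(D_m)\le\frac{V\,\E C}{2Q}\le\frac{V^2}{Q}.
\end{equation}
By Chebyshev's inequality, $|C-\E C|>\epsilon V/8$ has probability at most $1/20$. Together with Markov's inequality for $C^+$, this shows that with probability at least $9/10$,
\begin{equation}\label{eq:good}
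|C-V|\le\epsilon V/3\qquad\text{and}\qquad C^+\le40(W+1)V.
\end{equation}

\emph{Randomness of the clocks.} Condition on forests satisfying \eqref{eq:good}. Then $\rho=C/C^+\ge1/(60(W+1))$. The variable $1/M_j^+$ is the smallest clock in $S^+$, and $M_j^+>M_j^-$ exactly when this clock belongs to $S^+\setminus S^-$. So the numerator of $\widehat V$ is binomial with mean $l\rho$, and the denominator is a sum of $l$ independent exponentials with total mean $l/C^+$. The ratio of the two means is $C$.

Each of the two has relative variance at most $1/(l\rho)$. It is therefore within a factor $1\pm\epsilon/5$ of its mean, except with probability $25/(\epsilon^2l\rho)\le1/20$. When both are, $|\widehat V-C|\le\epsilon C/2$, and \eqref{eq:good} gives $|\widehat V-V|\le\epsilon V$. The total failure probability is at most $1/5$.
\end{proof}

The median of $O(\log(1/\delta))$ independent runs fails with probability at most $\delta$. The number of scalarizations does not depend on how small $V$ is. Moreover, the maxima for $Y\cup Y'$ are determined by those for $Y$ and for $Y'$. Replacing the clocks by a standard linear sketch allows deletions as well. The proof is in the appendix.

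\begin{corollary}[Mergeable Sketch with Deletions]\label{cor:stream}
Consider a stream of at most $T$ insertions and deletions of points of $\{1,\dots,\Delta\}^k$, in which only points that are present are deleted. There is a linear sketch that returns the hypervolume of the remaining points up to a factor $1\pm\epsilon$ with probability $3/4$. Its size in bits, including the random seed, its expected update time and its query time are polynomial in $k$, $\log\Delta$, $\log T$ and $1/\epsilon$.
\end{corollary}

The same sketch estimates the probability of a monotone DNF formula, under insertion and deletion of terms, when the variables are independent with probabilities $p_i\in\{1/\Delta,\dots,1\}$. A term corresponds to the point with $y_i=p_i$ on its variables and $y_i=1$ elsewhere.

\section{Monotone Scalarization and Regret Bounds}\label{sec:regret}

The functions $s^\pm$ are not monotone, because improving $y$ changes the forests that it searches. To get a monotone scalarization we let all points search one common point set.

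\begin{definition}
Fix an integer $Q\ge2$ and take $N_m=Qm^3$. Independently \textbf{mark} each leaf of $\T_m$ with probability $1/N_m$. The \textbf{monotone branching scalarization} is $s(y)=h(y)+v(y)$, where
\[
h(y)=\max\Big(\{v(y)\}\cup\{2^{-m}:u_a\le y\text{ for some marked leaf $a$ of }\T_m\}\Big).
\]
\end{definition}

Only the forests with $2^{-m}>v(y)$ can affect $h(y)$. So by Lemma~\ref{lem:search}, $s(y)$ is computed in expected time $O(kQm(y)^5)$. If $v(y)=0$ then $s(y)=0$, since all leaf points are positive. The function $s$ is a uniform limit of upper semicontinuous functions, so it attains its maximum on $Y$. It is nondecreasing, and it is strictly increasing where $v>0$. Hence, if $V>0$, \emph{every maximizer is Pareto-optimal}.

Now $\T_m$ must detect any dominated region of volume about $2^{-m}$, including one made of much smaller boxes, where Lemma~\ref{lem:var} does not apply. The second moment can then be dominated by rare vertices with many descendants in $D$. The following lemma shows that a polynomial fraction of the paths ending in $D$ avoid all such vertices. It is a ballot theorem that needs only symmetry, and it is proved in the appendix.

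\begin{lemma}[Ballot Inequality for Symmetric Events]\label{lem:ballot}
Let $\xi_1,\dots,\xi_m$ be independent and identically distributed. Let $A$ be an event determined by them that is invariant under their permutations, with $\Pr[A]=p>0$. Put $g_j=\Pr[A\mid\xi_1,\dots,\xi_j]$. Then
\[
\Pr\big[\,g_j\le2p^{1-j/m}\text{ for all }0\le j<m\ \big|\ A\,\big]\ge\frac1{6m\ln(2m/p)}.
\]
\end{lemma}

\begin{theorem}[Concentration of a Single Maximum]\label{thm:mono}
Let $Y\subseteq[0,1]^k$ be compact with hypervolume $V>0$. For $1\le t\le Q$ and $L=\lceil\log_2(t/V)\rceil+2$,
\[
\Pr\Big[\max_Ys>2tV\Big]\le\frac2t,\qquad\Pr\Big[\max_Ys<\frac{V}{tL^2}\Big]\le e^{-t/60}.
\]
\end{theorem}

\begin{proof}
If $s(y)>2tV$ for some $y\in Y$, then $h(y)>tV\ge v(y)$. So $D$ contains the point of a marked leaf of some $\T_m$ with $2^m<1/(tV)$. The expected number of such leaves is the sum of $2^mV$ over these $m$, which is at most $2/t$.

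For the lower tail, let $m=\lfloor\log_2(tL^2/V)\rfloor$ and $\kappa=2^mV$, so that $2\le tL^2/2<\kappa\le tL^2$. We have $m\le L-2+2\log_2L\le2L$. We also have $m\ge L$: if $L=2$ then $m=2$, and otherwise $\log_2(t/V)>L-3$ and $2\log_2L>3$. It follows that $N_m\ge m\kappa$.

The event that the maximum of $m$ labels lies in $D$ is symmetric and has probability $V$. Call a leaf of $\T_m$ \emph{good} if it is marked, its point lies in $D$, and its labels satisfy the inequalities of Lemma~\ref{lem:ballot} for this event. Let $Z$ count the good leaves of one tree. Then $\E Z=\kappa q/N_m$, where
\[
q\ge\frac1{6m\ln(2m/V)}\ge\frac1{12L\ln(L2^L)}\ge\frac1{14L^2}.
\]
Condition on the labels and the mark of a good leaf $a$. A leaf sharing exactly $j$ edges with $a$ is marked and has its point in $D$ with probability $g_j/N_m\le2V^{1-j/m}/N_m$. So the conditional expected number of other good leaves in the tree is at most
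\[
\frac1{N_m}\sum_{j<m}2^{m-j-1}\cdot2V^{1-j/m}=\frac1{N_m}\sum_{j<m}\kappa^{1-j/m}\le1.
\]
Thus $\E Z^2\le2\E Z$, and $\Pr[Z>0]\ge(\E Z)^2/\E Z^2\ge\kappa q/(2N_m)$. The $N_m$ trees are independent, so none has a good leaf with probability at most $e^{-\kappa q/2}\le e^{-t/56}$. If there is a good leaf, then $\max_Ys\ge2^{-m}\ge V/(tL^2)$.
\end{proof}

If the solver can optimize over $r$-tuples of inputs, one maximization already gives any desired accuracy. Indeed $Y^r\subseteq[0,1]^{kr}$ has hypervolume $V^r$. By Theorem~\ref{thm:mono} in dimension $kr$, the number $(\max_{Y^r}s)^{1/r}$ lies in $(1\pm\epsilon)V$ with probability at least $1-2/t-e^{-t/60}$ once $r$ is a large enough multiple of $\epsilon^{-1}\log(tL/\epsilon)$.

We turn to convergence to the frontier. We use the general reduction of \cite[Algorithm~2]{GZ20} with an exact solver: draw independent copies $s_1,s_2,\dots$ of $s$, and let $y_j$ be any maximizer of $s_j$ over $Y$. The \emph{relative hypervolume regret} after $l$ maximizations is
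\[
r_l=1-\HV(\{y_1,\dots,y_l\})/V,\qquad r_0=1.
\]
On continuous frontiers, every set of $l$ points can have regret of order $l^{-1/(k-1)}$ \cite{Zha24}. A rate free of $k$ therefore needs some restriction on the frontier. The condition $V\le1/16$ below is only a normalization, and dividing one objective by $16$ ensures it.

\begin{theorem}[Regret Independent of the Number of Objectives]\label{thm:regret}
Let $Y\subseteq[0,1]^k$ be compact with $0<V\le1/16$. Then $r_l\to0$ almost surely. If $|Y^*|\le n$ and $Q\ge2n$, then
\[
\sum_{l=0}^\infty\E r_l\le32n,\qquad\text{and hence}\qquad\E r_l\le\frac{32n}{l+1}.
\]
\end{theorem}

\begin{proof}
Choose $m\ge1$ with $1/16<2^mV\le1/8$, and fix a measurable $E\subseteq D$. For a leaf $a$ of $\T_m$, let $H_a$ be the event that $a$ is marked, $u_a\in E$, and no other marked leaf of $\T_1,\dots,\T_m$ has its point in $D$. These events are disjoint.

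On $H_a$, some $y\in Y$ satisfies $y\ge u_a$, and then $s(y)\ge2^{-m}$. Any $y\in Y$ with $y\not\ge u_a$ has $s(y)\le2^{-m-1}+V<2^{-m}$. So on $\bigcup_aH_a$, every maximizer dominates a point of $E$.

Suppose that $|Y^*|\le n$ and $Q\ge2n$. Condition on the labels and the mark of $a$. The other trees of $\T_1,\dots,\T_m$ have in expectation at most $2^{m+1}V\le1/4$ marked leaves with points in $D$. In the tree of $a$, consider a leaf sharing exactly $j$ edges with $a$. Its point is in $D$ only if its last $m-j$ labels lie below a common point of $Y^*$. By \eqref{eq:flat}, this has probability at most $nV^{(m-j)/m}\le n2^{j-m}$. So the expected number of other marked leaves of this tree with points in $D$ is at most
\[
\frac1{N_m}\sum_{j<m}2^{m-j-1}\,n2^{j-m}=\frac{mn}{2N_m}\le\frac14.
\]
By Markov's inequality, $\Pr[H_a]\ge\vol(E)/(2N_m)$. Summing over the $N_m2^m$ leaves gives
\begin{equation}\label{eq:hit}
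\Pr\Big[\bigcup_aH_a\Big]\ge2^{m-1}\vol(E)\ge\frac{\vol(E)}{32V}.
\end{equation}
Given $y_1,\dots,y_l$, apply \eqref{eq:hit} to $s_{l+1}$, taking $E$ to be the part of $D$ not yet dominated. It shows that $y_{l+1}$ is a new point of $Y^*$ with conditional probability at least $r_l/32$. This can happen at most $n$ times, so $\sum_l\E r_l\le32n$. The second bound follows because $r_l$ is nonincreasing.

For general $Y$, the finitely many leaves of $\T_1,\dots,\T_m$ other than $a$ are all unmarked with positive probability. So $\Pr[H_a]>0$ whenever $\vol(E)>0$. Let $0<\beta<1$, and let $u\in\beta D$ have positive coordinates. Taking $E=[u,u/\beta]\subseteq D$ shows that almost surely some $y_j$ dominates $u$. By Fubini's theorem, $\lim_lr_l\le1-\beta^k$ almost surely. Now let $\beta\to1$.
\end{proof}

The theorem allows $Y$ to have infinitely many dominated points, and the bound $32n$ is optimal up to the constant. The $n$ points $(4^{-i},4^{i-n-1})$, $1\le i\le n$, have boxes of equal volume, and at least $9/16$ of each box is covered by no other. So any method has $r_l\ge\frac9{16}(1-l/n)$ on this frontier.

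For comparison, the scalarization \eqref{eq:gz} has exponential cumulative relative regret already on the two points $(\frac12,\dots,\frac12)$ and $(2^{-k},1,\dots,1)$. For large $k$ the second accounts for almost half of the hypervolume. It is selected only if $\lambda_1\le2^{1-k}$, which has probability $O(\sqrt k\,2^{-k})$.

\section{Lower Bounds}

Say that a scalarization is of \emph{Chebyshev type} if it has the form $\min_i\phi_i(y_i)$ with each $\phi_i$ nondecreasing. This includes the Chebyshev scalarization and the one in \eqref{eq:gz}, with arbitrary weights and reference points. It also includes the Monte Carlo test $\one[y\ge u]$. The next theorem shows that no better choice of weights can replace the forests. Its proof is in the appendix.

\begin{theorem}\label{thm:lower}
Let $k$ be divisible by $4$, and consider nonempty sets $Y\subseteq\{1/64,1\}^k$.
\begin{enumerate}
\item[(a)] Suppose a randomized algorithm makes at most $q$ adaptive queries, each returning the maximum and a maximizer over $Y$ of a scalarization of Chebyshev type. If for every $Y$ and every tie-breaking rule it estimates $\HV(Y)$ within a factor less than $2^{k/4}$ with probability $2/3$, then $q\ge2^{k/4}/3$.
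\item[(b)] Suppose a random function $s$ satisfies $\E\max_Ys=\HV(Y)$ for every $Y$. Then there is a point $y$ with
\[
\E[s(y)^2]\ge\frac{1.9^k}{k+1}\,(\E s(y))^2.
\]
\end{enumerate}
\end{theorem}

These sets have $V\ge64^{-k}$. On them, one monotone branching scalarization achieves a factor $O(k^2)$, and $O(k)$ branching scalarizations achieve a factor $1.01$.

\section{Conclusion}

Polynomially many oblivious, efficiently computable scalarizations determine the hypervolume of any set to relative error. This answers the question of Golovin and Zhang: a better concentrated scalarization exists, and the exponential dependence on $k$ can be removed entirely. By Theorem~\ref{thm:lower}, this cannot be done with Chebyshev-type scalarizations, or by reducing the variance of an exactly unbiased one.

Three questions remain open. First, our $1\pm\epsilon$ family is not monotone, and our monotone scalarization loses a polylogarithmic factor unless it is applied to tuples. We do not know whether one family can have both properties. Second, the construction relies on all boxes sharing a corner, so it does not settle the sketching problem for general boxes. Third, it would be useful to have smooth versions that suit Gaussian process optimizers. We have not optimized the constants or run experiments.

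\begin{thebibliography}{BLNRW25}

\bibitem[AR09]{AR09} L.~Addario-Berry and B.~Reed. Minima in branching random walks. \emph{Annals of Probability}, 37(3), 2009.

\bibitem[BBCW26]{BBCW26} S.~Bhore, K.~Bringmann, T.~M. Chan, and Y.~Wang. Dynamic and streaming algorithms for union volume estimation. arXiv:2602.16306, 2026.

\bibitem[BF10]{BF10} K.~Bringmann and T.~Friedrich. Approximating the volume of unions and intersections of high-dimensional geometric objects. \emph{Computational Geometry}, 43, 2010.

\bibitem[BLNRW25]{BLNRW25} K.~Bringmann, K.~G. Larsen, A.~Nusser, E.~Rotenberg, and Y.~Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. In \emph{SoCG}, 2025.

\bibitem[BR77]{BR77} A.~A. Balkema and S.~I. Resnick. Max-infinite divisibility. \emph{Journal of Applied Probability}, 14(2), 1977.

\bibitem[Bra78]{Bra78} M.~Bramson. Maximal displacement of branching Brownian motion. \emph{Communications on Pure and Applied Mathematics}, 31(5), 1978.

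\bibitem[Coh97]{Coh97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55(3), 1997.

\bibitem[CP17]{CP17} T.~Christiani and R.~Pagh. Set similarity search beyond MinHash. In \emph{STOC}, 2017.

\bibitem[DZ19]{DZ19} J.~Deng and Q.~Zhang. Approximating hypervolume and hypervolume contributions using polar coordinate. \emph{IEEE Transactions on Evolutionary Computation}, 23(5), 2019.

\bibitem[GZ20]{GZ20} D.~Golovin and Q.~Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. In \emph{ICML}, 2020. arXiv:2006.04655.

\bibitem[Jel69]{Jel69} F.~Jelinek. Tree encoding of memoryless time-discrete sources with a fidelity criterion. \emph{IEEE Transactions on Information Theory}, 15(5), 1969.

\bibitem[KLM89]{KLM89} R.~M. Karp, M.~Luby, and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms}, 10(3), 1989.

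\bibitem[KNW10]{KNW10} D.~M. Kane, J.~Nelson, and D.~P. Woodruff. An optimal algorithm for the distinct elements problem. In \emph{PODS}, 2010.

\bibitem[Lem21]{Lem21} J.~Lemiesz. On the algebra of data sketches. \emph{Proceedings of the VLDB Endowment}, 14(9), 2021.

\bibitem[MTM14]{MTM14} C.~J. Maddison, D.~Tarlow, and T.~Minka. A* sampling. In \emph{NeurIPS}, 2014.

\bibitem[MVC21]{MVC21} K.~S. Meel, N.~V. Vinodchandran, and S.~Chakraborty. Estimating the size of union of sets in streaming models. In \emph{PODS}, 2021.

\bibitem[PVBM21]{PVBM21} A.~Pavan, N.~V. Vinodchandran, A.~Bhattacharyya, and K.~S. Meel. Model counting meets $F_0$ estimation. In \emph{PODS}, 2021. arXiv:2105.00639.

\bibitem[S+24]{Viz24} X.~Song, Q.~Zhang, C.~Lee, et al. The Vizier Gaussian process bandit algorithm. arXiv:2408.11527, 2024.

\bibitem[TW12]{TW12} S.~Tirthapura and D.~P. Woodruff. Rectangle-efficient aggregation in spatial data streams. In \emph{PODS}, 2012.

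\bibitem[WPP26]{WPP26} T.~Wedenig, P.~Plantosar, and R.~Peharz. RaMMOBO: Random max-margin multi-objective Bayesian optimization. arXiv:2611.00312, 2026.

\bibitem[Zha24]{Zha24} Q.~Zhang. Optimal scalarizations for sublinear hypervolume regret. In \emph{NeurIPS}, 2024. arXiv:2307.03288.

\bibitem[ZT99]{ZT99} E.~Zitzler and L.~Thiele. Multiobjective evolutionary algorithms: a comparative case study and the strength Pareto approach. \emph{IEEE Transactions on Evolutionary Computation}, 3(4), 1999.

\end{thebibliography}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spread} (Spread of Levels)]
If $R(u)\ge r$, there are $y,y'\in Y$ above $u$ with $m(y')\ge m(y)+r$. Then
\begin{equation}\label{eq:deep}
v(u)\le v(y')\le2^{1-m(y)-r}<2^{1-r}v(y).
\end{equation}
In particular $u$ lies in one of at most $n$ boxes, each of volume less than $2^{1-r}V$. This gives the bound $2n2^{-r}V$.

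For the bound in terms of $k$, let $d_i=\lfloor\log_2(y_i/u_i)\rfloor\ge0$ and $|d|=\sum_id_i$. By \eqref{eq:deep}, $|d|>r-1-k$, so $|d|\ge r-k$. The point $(2^{d_i}u_i)_i$ is below $y$. Hence $u$ lies in the copy of $D$ scaled by $2^{-d_i}$ in each coordinate $i$, and this copy has volume $2^{-|d|}V$. Summing over $d\in\Z_{\ge0}^k$,
\[
\vol\{R\ge r\}\le V\sum_{|d|\ge r-k}2^{-|d|}\le V2^{(k-r)/2}\sum_d2^{-|d|/2}=V2^{-r/2}\Big(\frac{\sqrt2}{1-2^{-1/2}}\Big)^k\le5^k2^{-r/2}V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stream} (Mergeable Sketch with Deletions)]
We use the following result \cite{KNW10}. For integer vectors $f$ of dimension $d$ with entries bounded by $T$, there is a randomized linear sketch that estimates the number $\|f\|_0$ of nonzero entries up to a factor $1\pm\eta$ with probability $1-\delta$. Its size, update time and query time are polynomial in $\log d$, $\log T$, $1/\eta$ and $\log(1/\delta)$.

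Divide the coordinates by $\Delta$, so that all levels are at most $M=\lfloor k\log_2\Delta\rfloor+1$. Take the forests of Algorithm~\ref{alg:main} with $n=\infty$. For $m\le M$, let $f_m^\pm$ be the vector indexed by the leaves of $\T_m$ whose entry at $a$ counts the points $y$ now present with $a\in S^\pm(y)$. An update lists $S^\pm(y)$ by Lemma~\ref{lem:search} and changes the corresponding entries by one. In the notation of Theorem~\ref{thm:main},
\[
C=\sum_{m\le M}w_m\big(\|f_m^+\|_0-\|f_m^-\|_0\big).
\]
Sketch these $2M$ vectors with $\eta=\epsilon/(200(W+1))$ and $\delta=1/(40M)$. With probability $19/20$ this gives $C$ up to an additive error $2\eta C^+$. If \eqref{eq:good} holds, the total error is at most $(1/3+2/5)\epsilon V\leq\epsilon V$.

It remains to generate the labels from a short seed. For a grid point $y$, the test $\xi_e\le y$ depends only on the \emph{cells} $\lceil\Delta U_{e,i}^m\rceil\in\{1,\dots,\Delta\}$. Cell $c$ corresponds to an interval of values of $U_{e,i}$ of length
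\[
(c/\Delta)^{1/m}-((c-1)/\Delta)^{1/m}\ge1/(M\Delta).
\]
Replace the $U_{e,i}$ by $2Mk$-wise independent variables, each uniform on $\{1,\dots,2^b\}/2^b$. They can be read off a random polynomial of degree less than $2Mk$ over a binary field whose elements have polynomially many bits. The probability of each cell changes by a factor within $1\pm M\Delta2^{-b}$. So for a suitable $b=O(\log(2Mk\Delta/\epsilon))$, the probability of any event involving at most $2M$ labels changes by a factor within $1\pm\gamma$, where $\gamma=\epsilon^2/10^4$.

The quantities $\E C$, $\E C^2$, $\E C^+$ and the expected number of explored vertices are nonnegative combinations of such probabilities. Each therefore changes by a factor within $1\pm\gamma$. By \eqref{eq:means} and \eqref{eq:variance}, the new variance of $C$ is at most $V^2/Q+4\gamma V^2\le2V^2/Q$, and its mean moves by at most $2\gamma V$. The inequalities of Chebyshev and Markov now give \eqref{eq:good} with probability at least $0.84$. The overall success probability exceeds $3/4$. All tests are exact comparisons of integers with polynomially many bits.
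\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ballot} (Ballot Inequality)]
Let $\nu$ be the law of $\xi_1$, and let $\mu=\Pr[\,\cdot\mid A]$. Under $\mu$, the law of $(\xi_1,\dots,\xi_j)$ has density $g_j/p$ with respect to $\nu^j$. So $g_j>0$ almost surely under $\mu$, and
\begin{equation}\label{eq:tail}
\mu[\ln(1/g_j)>x]\le e^{-x}/p\qquad(x\ge0).
\end{equation}
Define the nonnegative integrable variables
\[
X_j=\frac{\ln(1/g_j)}{m-j}\qquad(0\le j<m).
\]

We claim that $(X_j)$ is a submartingale under $\mu$. Fix $\xi_1,\dots,\xi_j$ with $g_j>0$, and suppose $r=m-j\ge2$. The conditional law of the remaining $r$ variables has density $\one_A/g_j$ with respect to $\nu^r$, so its relative entropy is $\ln(1/g_j)$. By symmetry, all $r$ of its marginals have the same density $g_{j+1}/g_j$ with respect to $\nu$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence
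\[
r\,\E_\mu[\ln(g_{j+1}/g_j)\mid\xi_1,\dots,\xi_j]\le\ln(1/g_j).
\]
Equivalently, $\E_\mu[\ln(1/g_{j+1})\mid\xi_1,\dots,\xi_j]\ge\frac{r-1}r\ln(1/g_j)$, which is the claim.

Let $\theta=X_0-(\ln2)/m$, and let $B$ be the event that $X_j\ge\theta$ for all $j<m$. Since $g_0=p$, on $B$ we have $g_j\le(2p)^{1-j/m}\le2p^{1-j/m}$. So it suffices to bound $\mu[B]$ from below. If $\theta\le0$ then $\mu[B]=1$, so assume $\theta>0$.

Let $\sigma$ be the first $j$ with $X_j<\theta$, or $m-1$ if there is none. Outside $B$ we have $X_\sigma<\theta$. By optional stopping and \eqref{eq:tail}, for every $x\ge0$,
\[
\frac{\ln2}m\le\E_\mu[X_\sigma-\theta]\le\E_\mu[X_{m-1}\one_B]\le x\,\mu[B]+\E_\mu(X_{m-1}-x)_+\le x\,\mu[B]+\frac{e^{-x}}p.
\]
Take $x=\ln(2m/p)$. The last term is then $1/(2m)$, and the lemma follows from $\ln2-1/2>1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (Lower Bounds)]
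Let $\alpha=1/64$. For $I\subseteq\{1,\dots,k\}$, let $y^I$ equal $1$ on $I$ and $\alpha$ elsewhere.

(a) Let $Y_0=\{y^I:|I|=k/4\}$ and $Y_B=Y_0\cup\{y^B\}$, where $B$ is a uniformly random set of size $k/2$. Then
\[
\HV(Y_0)\le2^k\alpha^{3k/4}=2^{-7k/2},\qquad\HV(Y_B)\ge\alpha^{k/2}=2^{-3k}.
\]
So no number is within a factor less than $2^{k/4}$ of both.

Fix a query $s=\min_i\phi_i$, and let $\theta=\max_{Y_0}s$ and $I_0=\{i:\phi_i(\alpha)\le\theta\}$. If $s(y^B)>\theta$, then $\phi_i(1)>\theta$ for all $i$, and $I_0\subseteq B$. In that case $|I_0|>k/4$, since otherwise any $I\supseteq I_0$ of size $k/4$ would have $s(y^I)>\theta$. As $\Pr[I_0\subseteq B]\le2^{-|I_0|}$, we get $\Pr_B[s(y^B)>\theta]\le2^{-k/4}$.

Break ties by a fixed order that lists $Y_0$ first. Fix the random bits of the algorithm and consider its queries on $Y_0$. By a union bound, its run on $Y_B$ is identical except with probability $q2^{-k/4}$ over $B$. On the other hand, both runs succeed with probability at least $1/3$ over $B$ and the random bits, and then they must differ. Hence $q2^{-k/4}\ge1/3$.

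(b) Let $Y=\{y^B:|B|=k/2\}$, so that $|Y|\ge2^k/(k+1)$. Each $y\in Y$ has $\E s(y)=v_0$, where $v_0=\alpha^{k/2}$. The sets $\prod_{i\in B}(\alpha,1]\times\prod_{i\notin B}[0,\alpha]$ are disjoint subsets of $D(Y)$, so $\HV(Y)\ge|Y|(1-\alpha)^{k/2}v_0$. Therefore
\[
\sum_{y\in Y}\E[s(y)^2]\ge\E\big[(\max_Ys)^2\big]\ge\HV(Y)^2\ge|Y|^2(1-\alpha)^kv_0^2.
\]
Some term of the sum is at least $|Y|(1-\alpha)^kv_0^2\ge1.9^kv_0^2/(k+1)$.
\end{proof}

\end{document}
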